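# THE EXACT CONVERGENCE RATE OF OPTIMAL STATE-SPACE APPROXIMATIONS OF SQUARED EXPONENTIAL COVARIANCE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to constant factors, the smallest uniform error with which a stationary $n$-dimensional state-space model can approximate the squared exponential (SE) covariance function. The error has exact order $n^{\gamma}H^n$, where $H=1/9.28902\ldots$ is Halphen's constant and $\gamma\approx0.2249$ is defined through an elliptic function. The same order is optimal for the posterior mean and covariance in Gaussian process regression. The factor $n^\gamma$ comes from the nonnegativity of the spectral density: for unconstrained exponential sums we prove that the exact order is $H^n$. Both the upper and the lower bounds follow from a construction of approximants whose error has a prescribed modulus.

***Index Terms*—** Gaussian process regression, state-space approximation, squared exponential, exponential sum, Halphen's constant, Riemann–Hilbert problem

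## 1. INTRODUCTION

In Gaussian process (GP) regression [1], a function $f$ with a zero-mean Gaussian prior is estimated from observations $y_j=f(t_j)+\epsilon_j$, $j=1,\dots,N$. Suppose that the prior covariance is $k(t-t')$ and that the Gaussian noise has a positive definite covariance matrix $\mathbf\Sigma$. The posterior mean and covariance are then

$$
\hat f(t)=\mathbf a(t)^{\mathsf T}\mathbf y,\qquad V(t,t')=k(t-t')-\mathbf k(t')^{\mathsf T}\mathbf a(t),\qquad \mathbf a(t)=(\mathbf K+\mathbf\Sigma)^{-1}\mathbf k(t),\tag{1}
$$

where $\mathbf K_{ij}=k(t_i-t_j)$ and $\mathbf k(t)_j=k(t-t_j)$. Direct evaluation takes $O(N^3)$ operations. Kalman smoothing [2] takes only $O(Nn^3)$ if the prior is the stationary output of an $n$-dimensional model

$$
\mathrm d\mathbf x=\mathbf A\mathbf x\,\mathrm dt+\mathbf L\,\mathrm d\mathbf W,\qquad f=\mathbf C\mathbf x,\tag{2}
$$

driven by a Brownian motion $\mathbf W$. The SE covariance

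$$
k(\tau)=s^2\exp\!\big(-\tau^2/(2\ell^2)\big)\tag{3}
$$

has no such representation, so one needs to know what accuracy a given state dimension permits.

Särkkä and Piché [3] proved uniform convergence of the prior and the posterior for Taylor, Padé and central limit theorem approximations of (3). Their theorems give no rate. For the spectral density they record the bounds $O(2^{-n})$ for the Taylor family and $O(2^{-n/2})$ for the Padé family. Loper et al. [4] later fitted state-space kernels by numerical optimization.

The closest sharp results concern the best uniform approximation of $e^{-x}$ on $[0,\infty)$ by rational functions of degree $n$. Gonchar and Rakhmanov [5] proved that the $n$th root of the error tends to $H$. Aptekarev [6] proved Magnus's conjecture that the error is asymptotic to $2H^{n+1/2}$, and Schmelzer [7] extended the $n$th root rate to related functions. Jiang [8] and Jiang and Greengard [9] converted these rational approximants into exponential sums for the Gaussian. The preprint [8] observes errors of about $7.5^{-n}$ and leaves the optimal rate undetermined. Further exponential sum constructions appear in [10, 11].

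These works make $H$ the natural candidate for the geometric rate. However, [5, 6] measure the error in the spectral density rather than in the covariance. Moreover, a model (2) must have a nonnegative spectral density, a constraint absent from the classical problem.

The aim of this article is to find the exact order of the optimal covariance error, both with and without that constraint. The elliptic geometry that we use is that of [5, 12], which we rederive in a convenient form. Riemann–Hilbert analysis was applied to the classical problem in [6], and our version relies on [13]. The last step of the lower bound is the Rouché argument for near-circular error curves, as in [14].

## 2. OPTIMAL RATES FOR COVARIANCE FUNCTIONS AND GP REGRESSORS

This section states the result for the prior and deduces the result for the posterior.

An *exponential sum of order at most $n$* is a function $\mathbf c^{\mathsf T}e^{\mathbf A|\tau|}\mathbf b$ with real $\mathbf A,\mathbf b,\mathbf c$ of dimension at most $n$. Complex conjugate and repeated exponents are thus allowed. Let $\mathcal X_n$ be the set of these functions. Let $\mathcal S_n\subset\mathcal X_n$ be the set of covariance functions of stationary models (2) of dimension at most $n$, with any number of noise inputs.

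Halphen's constant [5] is the number $H\in(0,1)$ for which $q=-H$ satisfies

$$
\sum_{j\ge1}\frac{q^j}{(1+q^j)^2}=-\frac18.\tag{4}
$$

Put

$$
\Omega(\theta)=\cot\frac\theta2-4\sum_{j\ge1}\frac{q^j\sin j\theta}{1+q^j},\qquad \kappa=\frac2{\Omega(\pi/2)^2},\qquad z_*=\sqrt{\log(1/H)}.
$$

By Lemma 3.1 below, $\Omega$ decreases from $\infty$ to $0$ on $(0,\pi]$. Define $\theta_*\in(0,\pi)$ and $\gamma$ by

$$
\kappa\,\Omega(\theta_*)=z_*,\qquad \gamma=\frac{\theta_*}{2\pi}.\tag{5}
$$

We write $\lesssim$ for an inequality up to a constant independent of $n$, and $\asymp$ when such inequalities hold in both directions.

**Theorem 2.1** (Optimal error in the prior covariance)**.** *For the covariance (3) and all $n\ge1$, with absolute implied constants,*

$$
\inf_{\tilde k\in\mathcal S_n}\|\tilde k-k\|_{L^\infty(\mathbb R)}\asymp s^2n^\gamma H^n,
\qquad
\inf_{\tilde k\in\mathcal X_n}\|\tilde k-k\|_{L^\infty(\mathbb R)}\asymp s^2H^n.
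$$

*The first rate is attained by stable models with a single noise input.*

*Proof.* For large $n$, combine Theorems 4.1 and 5.1 below. The infima are finite and nonincreasing in $n$, so the remaining values of $n$ affect only the constants. □

For a stationary covariance $\tilde k$, denote the corresponding quantities in (1) by tildes, and put

$$
\Delta=\|\tilde k-k\|_\infty,\qquad \Delta_{\rm mean}=\sup_t|\tilde{\mathbf a}(t)-\mathbf a(t)|,\qquad \Delta_{\rm cov}=\sup_{t,t'}|\tilde V(t,t')-V(t,t')|.
$$

Thus $\Delta_{\rm mean}$ is the largest uniform error in the posterior mean over data with $|\mathbf y|\le1$.

**Theorem 2.2** (Optimal error in the posterior)**.** *Fix $s$, $\ell$, $\mathbf\Sigma$ and any observation times $t_1,\dots,t_N$, $N\ge1$. Then*

$$
\inf_{\tilde k\in\mathcal S_n}\Delta_{\rm mean}\asymp\inf_{\tilde k\in\mathcal S_n}\Delta_{\rm cov}\asymp n^\gamma H^n.
$$

*Both rates are attained by the models of Theorem 2.1.*

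*Proof.* We have $\|(\tilde{\mathbf K}+\mathbf\Sigma)^{-1}\|\le\|\mathbf\Sigma^{-1}\|$. As in [3, Theorem 2.2], the resolvent identity then gives $\Delta_{\rm mean}+\Delta_{\rm cov}\lesssim\Delta$ whenever $\Delta\le1$.

Conversely, $(V(t,t_j))_j=\mathbf\Sigma\mathbf a(t)$, so $\Delta_{\rm mean}\lesssim\Delta_{\rm cov}$. The matrix with columns $\mathbf a(t_j)$ is $\mathbf I-(\mathbf K+\mathbf\Sigma)^{-1}\mathbf\Sigma$, so

$$
\|(\tilde{\mathbf K}+\mathbf\Sigma)^{-1}-(\mathbf K+\mathbf\Sigma)^{-1}\|\lesssim\Delta_{\rm mean}.
$$

If $\Delta_{\rm mean}$ is below a fixed threshold, inversion gives $\|\tilde{\mathbf K}-\mathbf K\|\lesssim\Delta_{\rm mean}$. The identity $\tilde{\mathbf k}(t)=(\tilde{\mathbf K}+\mathbf\Sigma)\tilde{\mathbf a}(t)$ then gives $\Delta\lesssim\Delta_{\rm mean}$. Now apply Theorem 2.1. □

## 3. APPROXIMANTS WITH A PRESCRIBED ERROR

In this section we construct the approximants used in both bounds. From now on $n$ is large, and $c,C$ denote positive constants. The classes $\mathcal S_n$ and $\mathcal X_n$ are invariant under scaling of time and amplitude, so we may take

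$$
k(t)=e^{-t^2/(4n)}=\sqrt{n/\pi}\int_{\mathbb R}S(z)e^{izt}\,\mathrm dz,\qquad S(z)=e^{-nz^2}.\tag{6}
$$

To treat the two problems together, let $\alpha=1/2$ for $\mathcal S_n$ and $\alpha=0$ for $\mathcal X_n$. The claimed order of the error is

$$
\lambda=n^{2\alpha\gamma}H^n.
$$

Put $\rho=\sqrt H$ and $\mathcal A=\{H<|w|<1\}$. The involution $w^*=q/w$ of $\mathcal A$ has fixed points $\pm i\rho$. A dot denotes $w\,\mathrm d/\mathrm dw$, and $\mathbb C_\pm$ are the upper and lower half-planes. For $H<|w|<1/H$ define

$$
z(w)=i\kappa\Big[\frac{1+w}{1-w}-2\sum_{j\ge1}\frac{q^j(w^j-w^{-j})}{1+q^j}\Big],\qquad
Z(w)=\frac{1+w}{2(1-w)}+\sum_{j\ge1}\frac{q^j(w^j-w^{-j})}{1-q^j}.
$$

Note that $z(e^{i\theta})=-\kappa\Omega(\theta)$ and $z(\bar w)=-\overline{z(w)}$. Define also

$$
x=z^2,\qquad p(w)=1-2Z(-w),\qquad \psi=x(p-1),\qquad G=xp-2\log(iw/\rho).
$$

The function $G$ is defined modulo $4\pi i$. The basic error function is

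$$
E=\frac\rho w\,S\,e^{nG}=q^n\rho\,w^{-2n-1}e^{n\psi}.\tag{7}
$$

**Lemma 3.1** (Elliptic parametrization)**.**

1. *The function $z$ maps $\mathcal A$ two-to-one onto $\mathbb C_+$, identifying $w$ with $w^*$. It is injective on $\rho<|w|<1/\rho$. It maps the unit circle onto $\mathbb R\cup\{\infty\}$ and $1<|w|<1/\rho$ into $\mathbb C_-$.*
2. *We have $\dot p=2/x$, $\dot G=\dot xp$, $p(w^*)=-p(w)$ and $G(w^*)=-G(w)$. The zeros of $\dot G$ at $\pm i\rho$ have order exactly two.*
3. *The function $\psi$ is holomorphic in $H<|w|<1/H$ and imaginary on the unit circle. Hence $|E|\asymp H^n$ for $1\le|w|\le1+1/n$. For some fixed $r_0$ with $1<r_0<\min(e^{1/2},1/\rho)$, we have $|E|\le H^ne^{-cn}$ on $|w|=r_0$.*

*Proof.* In $\mathcal A$ the series can be rewritten as

$$
z=i\kappa\Big[1+2\sum_{j\ge1}\frac{w^j+(w^*)^j}{1+q^j}\Big],\qquad Z=\frac12+\sum_{j\ge1}\frac{w^j-(w^*)^j}{1-q^j}.
$$

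Thus $z(w^*)=z(w)$ and $Z(w^*)=1-Z(w)$. Both functions change sign under $w\mapsto1/w$. They therefore continue meromorphically to $\mathbb C\setminus\{0\}$, with $z(qw)=-z(w)$, $Z(qw)=Z(w)+1$, and simple poles exactly at the powers of $q$.

It follows that $z$ has degree two on the torus $(\mathbb C\setminus\{0\})/q^{2\mathbb Z}$, with fibres $\{w,w^*\}$. Part 1 follows, since $z$ is real on the unit circle and $z\sim2i\kappa/(1-w)$ near $1$.

The function $x+4\kappa^2\dot Z$ is invariant under $w\mapsto qw$, and its principal parts at $1$ cancel. It is therefore constant. The constant is zero, because $z(-1)=0$ and, by (4),

$$
\dot Z(-1)=-\frac14-2\sum_{j\ge1}\frac{q^j}{(1+q^j)^2}=0.
$$

Likewise $x(w)x(-w)$ is elliptic without poles, so it equals $x(i)^2=4\kappa^2$. Hence $\dot p=x(-w)/(2\kappa^2)=2/x$, and $\dot G=\dot xp$ follows. The symmetries of $p$ and $G$ follow from that of $Z$. At $\pm i\rho$ both $\dot x$ and $p$ have simple zeros, which proves part 2.

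Since $\dot Z=-x/(4\kappa^2)$, the real function $Z(e^{i\theta})/i$ is strictly monotone on $(0,2\pi)$. On the unit circle, $Z(-w)$ therefore has just a triple zero at $1$ and a simple pole at $-1$. In particular, $\psi=-2xZ(-w)$ is holomorphic in $H<|w|<1/H$ and imaginary on the circle.

On the same circle, $\dot x$ is imaginary and has just a triple pole at $1$ and a simple zero at $-1$. Thus $\dot\psi-2=-2\dot xZ(-w)$ is real and zero-free there. Its mean is $-2$, so it is negative. Consequently $\operatorname{Re}\psi-2\log|w|<0$ just outside the circle, which proves part 3. □

Write $g^\#(z)=\overline{g(-\bar z)}$. Lemma A.1 (Appendix A) provides compact arcs $F\subset\Gamma\subset\mathbb C_+$, symmetric about the imaginary axis. It also provides a branch $w(z)$ on $\Pi\setminus F$, where

$$
\Pi=\mathbb C_+\cup z(\{1\le|w|<1/\rho\})
$$

is a domain on the Riemann sphere. Through this branch we regard functions of $w$ as functions of $z$. Define

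$$
\Psi_0(z)=\frac1{2\pi i}\int_{\mathbb R}\frac{S(\zeta)\,\mathrm d\zeta}{\zeta-z}\quad(z\in\mathbb C_-),\qquad
\Psi(z)=\frac1{2\pi i}\int_\Gamma\frac{S(\zeta)\,\mathrm d\zeta}{\zeta-z}.
$$

Both are invariant under $\#$, and the boundary values of $\Psi_0$ satisfy $S=-2\operatorname{Re}\Psi_0$ on $\mathbb R$.

The arc $\Gamma$ runs from $-\bar b$ to a point $b$ with $\operatorname{Re}b>0$ and $\operatorname{Re}b^2>2z_*^2$. By contour deformation, $\Psi_0-\Psi$ is the Cauchy integral of $S$ over the ray $b+[0,\infty)$ and its mirror image. We have

$$
|S(b+u)|\le H^{2n}e^{-u^2}\quad(u\ge0),\qquad\text{and so}\qquad|\Psi_0-\Psi|\lesssim H^{2n}\quad(\operatorname{Im}z\le0).\tag{8}
$$

Call $D$ *admissible* if it is holomorphic in $|w|>H$ and equals $e^\delta$ in $\mathcal A$, where $\delta$ is holomorphic with real Laurent coefficients, $\delta(w^*)=-\delta(w)$, and

$$
|\operatorname{Re}\delta|\le\tfrac12\log n+O(1)\quad\text{on compact subsets of }\mathcal A.\tag{9}
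$$

**Theorem 3.1** (Prescribed error)**.** *There is a closed disc $\mathcal K\subset\mathbb C_+$ with the following property. For admissible $D$ and large $n$, there is a function $h=h^\#$, meromorphic in $\Pi$ with at most $n$ poles, all in $\mathcal K$, such that*

$$
\Psi-h=E\,D\,(1+\eta)\quad\text{in }\Pi\setminus\mathcal K.\tag{10}
$$

*Here $\eta$ is holomorphic and uniformly $O(n^{-1/2})$ outside $\mathcal K$, including at infinity. The implied constant and the threshold for $n$ depend only on the bounds in (9).*

*Proof.* Put $\sigma_3=\operatorname{diag}(1,-1)$ and $\Theta=\begin{pmatrix}1&1\\0&1\end{pmatrix}$. Subscripts $\pm$ denote left and right boundary values. Let $F$ run from $a_1$ to $a_2$, and define off $F$

$$
Q=\frac12\begin{pmatrix}\beta+\beta^{-1}&-i(\beta-\beta^{-1})\\ i(\beta-\beta^{-1})&\beta+\beta^{-1}\end{pmatrix},\qquad \beta=\Big(\frac{z-a_2}{z-a_1}\Big)^{1/4},\qquad\beta(\infty)=1.
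$$

Then $\det Q=1$ and $Q_+=Q_-\begin{pmatrix}0&1\\-1&0\end{pmatrix}$ on $F$. Let $Q_0(\xi)$ be the same matrix for the arc $[-1,1]$, and put

$$
G_0=\tfrac12(J^2-J^{-2})-2\log J,\qquad \xi=\tfrac12(J+J^{-1}),\quad|J|>1.\tag{11}
$$

We use two standard results from [13].

*(a) Hermite asymptotics.* There is a matrix function $M(\xi)$, holomorphic off $\mathbb R$ with continuous boundary values, such that $M_+=M_-\Theta$, $M^\#=(-1)^nM$, and

$$
M=(I+O(1/n))\,Q_0\,e^{-nG_0\sigma_3/2}
$$

uniformly on compact subsets of $\mathbb C\setminus[-1,1]$, boundary values included. It is the Fokas–Its–Kitaev matrix of degree $n$ for the weight $e^{-2n\xi^2}$, multiplied on the right by $e^{-n\xi^2\sigma_3}$ and on the left by a constant positive diagonal matrix. Its symmetry expresses the parity of the Hermite polynomials.

*(b) Small jumps.* Let $\Xi$ be a fixed finite union of compact smooth arcs meeting transversally. Suppose that a jump matrix on $\Xi$ is uniformly within a sufficiently small $\epsilon$ of $I$. Then there is a unique row vector $R$ with that jump for which $R-(1,0)$ is the Cauchy integral of an $L^2(\Xi)$ density. The density has norm $O(\epsilon)$.

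*Step 1: a scalar correction.* The entry $Q_{11}$ has no zeros, and $\nu=Q_{12}/Q_{11}$ has just one, a simple zero at infinity. Also $\nu_+\nu_-=-1$ on $F$ and $\nu(a_2)=i$. On the other hand, $w$ has winding number one around $F$, $w_+w_-=q$, and $w(a_2)=-i\rho$. Hence $\delta_1=\log(\rho/(w\nu))$ has a single-valued branch in $\mathbb C_+\setminus F$ with $\delta_1(a_2)=0$. This branch satisfies $\delta_{1+}=-\delta_{1-}$ on $F$, so it also vanishes at $a_1$, and $\delta_1^\#=\delta_1$. With $\varphi=nG+\delta+\delta_1$ we have

$$
S\nu e^\varphi=ED.\tag{12}
$$

*Step 2: an approximate solution.* Take the neighbourhood $U$ of $F$ and the conformal map $\xi$ from Lemma A.1, and put

$$
B=Q\,e^{-(\delta+\delta_1)\sigma_3/2}\,Q_0(\xi)^{-1}.
$$

This has no jump on $F$, because $\delta+\delta_1$ changes sign there. Its singularities at $a_1,a_2$ have order at most $1/2$ and are removable. Define

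$$
P=B\,M(\xi)\ \text{ in }U,\qquad P=Qe^{-\varphi\sigma_3/2}\ \text{ in }\mathbb C_+\setminus\overline U.
$$

On $\partial U$ we have $e^{G_0/2}=e^{G/2}$, and (9) gives $B^{\pm1}=O(n^{1/4})$. Hence

$$
P_{\rm in}P_{\rm out}^{-1}=B(I+O(1/n))B^{-1}=I+O(n^{-1/2}).
$$

On $\Gamma\setminus U$ we have $\operatorname{Re}G\ge c$, so $P\Theta P^{-1}=I+O(|e^{-\varphi}|)=I+O(\sqrt n\,e^{-cn})$.

*Step 3: an exact solution.* Apply (b) on $\Xi=\partial U\cup(\Gamma\setminus U)$ with these two jump matrices. We obtain $R$ such that $(Y_1,Y_2)=RP$ has no jump on $\partial U$ and has jump $\Theta$ on $\Gamma$. Since $\Psi_+-\Psi_-=S$, neither $Y_1$ nor $\Psi Y_1-SY_2$ has any jump. Both are holomorphic in $\mathbb C_+$ by Morera's theorem. This includes the nodes and endpoints of $\Xi$, because $R$ is of class $L^2$ and $\Psi$ has at most logarithmic singularities. Set

$$
h=\Psi-SY_2/Y_1.
$$

We have $P^\#=(-1)^nP$, so uniqueness in (b) gives $R^\#=R$ and hence $h^\#=h$.

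Let $\mathcal K$ contain $\Xi$ in its interior. Outside $\mathcal K$ and on its boundary, $R=(1,0)+O(n^{-1/2}/(1+|z|))$ and

$$
Y_1=Q_{11}(R_1-\nu R_2)e^{-\varphi/2},\qquad Y_2=Q_{11}(\nu R_1+R_2)e^{\varphi/2}.
$$

Thus $Y_1$ has no zeros there. Its winding number on $\partial\mathcal K$ is that of $w^n$, so it has exactly $n$ zeros in $\mathcal K$. Finally, (12) gives (10) with

$$
1+\eta=\frac{R_1+R_2/\nu}{R_1-\nu R_2},
$$

and (10) continues $h$ to all of $\Pi$. □

The next lemma supplies the multipliers $D$. Let $\chi$ be the indicator function of $|\theta|<\theta_*$ on $[-\pi,\pi]$. Its mean is $2\gamma$.

**Lemma 3.2** (Multipliers)**.** *Let $r\ge1$, and let $v=\sum_jv_je^{ij\theta}$ be a real even trigonometric polynomial with*

$$
\|v+\alpha\chi\log n\|_{L^1}=O(1).\tag{13}
$$

*Put*

$$
\delta_v(w)=\sum_{j\ge1}2v_j\frac{w^j-(q/w)^j}{r^j-(q/r)^j}.
$$

*Then $e^{\delta_v}$ is admissible, and $|e^{\delta_v(re^{i\theta})}|\asymp n^{2\alpha\gamma}e^{v(\theta)}$.*

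*Proof.* We have $\delta_v(w^*)=-\delta_v(w)$ and $\operatorname{Re}\delta_v(re^{i\theta})=v(\theta)-v_0$. By (13), $v_0=-2\alpha\gamma\log n+O(1)$. It remains to check (9).

The series defines $\delta_g$ for every integrable even $g$, and $|\delta_g|\lesssim\|g\|_{L^1}$ on compact subsets of $\mathcal A$. So $\delta_v=-\alpha\delta_\chi\log n+O(1)$ on such sets. If $g$ is a Fejér mean of $\chi$, then $0\le g\le1$, and the maximum principle on $H/r\le|w|\le r$ gives $|\operatorname{Re}\delta_g|\le1$. In the limit, $|\operatorname{Re}\delta_\chi|\le1$. □

## 4. NONNEGATIVE SPECTRAL DENSITY APPROXIMATIONS

We now prove the upper bounds. For state-space models, we make the spectral error smaller by a factor $\sqrt n$ in the region $|z|>z_*$, where $S<H^n$. A small correction then restores positivity.

**Theorem 4.1** (Upper bounds)**.** *For the covariance (6), there is $\tilde k\in\mathcal X_n$ with $\|\tilde k-k\|_\infty\lesssim H^n$. There is also a stable single-input model of dimension at most $n+1$ whose covariance satisfies $\|\tilde k-k\|_\infty\lesssim n^\gamma H^n$.*

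*Proof. Step 1: the multiplier.* For real $z$, write $w^{-2}e^\psi=e^{-i\Phi(z)}$. The phase $\Phi$ is real, bounded and nonconstant, and $\Phi'$ is even. The derivatives $\Phi'$ and $\Phi''$ are analytic functions of $w$ on the unit circle, with $\Phi'=O(z^{-2})$ and $\Phi''=O(|z|^{-3})$. Let $m(w)=\prod_j(1-w/w_j)$, where $w_j$ runs over the zeros of $\Phi''$ on that circle, with multiplicity. This is a fixed real polynomial, and on $\mathbb R$

$$
|m|\asymp|\Phi''|\lesssim(1+z^2)^{-1}.\tag{14}
$$

Selberg's construction [15, Chapter 1] gives, for any arc and any $d\ge1$, a trigonometric polynomial of degree at most $d$ that majorizes the indicator function of the arc and exceeds it in mean by $1/(d+1)$. Apply this to the arc $|\theta|\le\theta_*+1/\log n$ with $d=\lceil\log n\rceil$, and let $T$ be the even part of the result. Then $T\ge0$, and $v=-\alpha T\log n$ satisfies (13). With $r=1$ in Lemma 3.2, the function

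$$
D=\frac{m(w)}{m(w^*)}\,e^{\delta_v(w)}
$$

is admissible. Take $h$ from Theorem 3.1 and put $X=\Psi-h$.

Since $v_j=O(\log n)$, we have $\dot\delta_v=O(\log^3n)$ on $|w|=1$ and $\delta_v=O(\sqrt n\log n)$ on $|w|=r_0$. Hence $|X|\lesssim H^ne^{-cn}$ on $|w|=r_0$. On the real line,

$$
X=\lambda\,m\,g\,e^{-in\Phi},\qquad|g|\lesssim n^{-\alpha T}\le1,\qquad|g'|\lesssim\log^3n,\tag{15}
$$

where primes denote derivatives in $z$.

*Step 2: the rational function.* Let $h_0$ be the sum of the principal parts of $h$. Then $h_0^\#=h_0$, so on $\mathbb R$

$$
S_0(z):=-2\operatorname{Re}h_0(z)=-h_0(z)-h_0(-z).
$$

This is a real even rational function that vanishes at infinity. It has no real poles and at most $n$ poles in each half-plane.

The function $h-h_0$ is holomorphic in $\Pi$ and vanishes at infinity, since $m(1)=0$. Represent it by Cauchy's formula on the closed curve $z(\{|w|=r_0\})\subset\mathbb C_-$. In $h-h_0=(\Psi-h_0)-X$, the first term is holomorphic inside this curve and contributes nothing. Together with (8), this gives, for real $z$,

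$$
\Psi_0-h_0=X+\int\frac{\mathrm d\mu(\zeta)}{\zeta-z},\qquad\int(1+|\zeta|)^3\,|\mathrm d\mu|\lesssim H^ne^{-cn}.
$$

Here $\mu$ is a complex measure supported at a fixed positive distance from $\mathbb R$.

By the $\#$ symmetry, the real part of the Cauchy integral is even in $z$. It therefore equals $\operatorname{Re}\int\zeta(\zeta^2-z^2)^{-1}\mathrm d\mu$. Using $1+|z|\lesssim(1+|\zeta|)|\zeta\pm z|$, we obtain

$$
S_0-S=2\operatorname{Re}X+O\Big(\frac{H^ne^{-cn}}{1+z^2}\Big).\tag{16}
$$

*Step 3: the covariance error.* We claim that, uniformly in $t\in\mathbb R$,

$$
\Big|\int_{\mathbb R}m\,g\,e^{i(tz-n\Phi)}\,\mathrm dz\Big|\lesssim n^{-1/2}.\tag{17}
$$

Split $\mathbb R$ into the finitely many intervals on which $\Phi'$ is monotone, and put $u=\Phi'(z)-t/n$. By (14), $|m|\,\mathrm dz\lesssim|\mathrm du|$, so the set $|u|\le n^{-1/2}$ contributes $O(n^{-1/2})$. On its complement, integration by parts gives the bound

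$$
\frac Cn\bigg[\sqrt n+\int\Big(\frac{|m'|}{|u|}+\frac{|\Phi''|\log^3n}{|u|}+\frac{|\Phi''|}{u^2}\Big)\mathrm dz\bigg]\lesssim\frac{\sqrt n+\log^4n}{n}.
$$

Here we used that $m'$ is integrable and that the range of $u$ has bounded length. This proves (17).

Let $\tilde k(t)=\sqrt{n/\pi}\int S_0(z)e^{izt}\mathrm dz$. The residue theorem shows that $\tilde k\in\mathcal X_n$, and (15)–(17) give $\|\tilde k-k\|_\infty\lesssim\lambda$. With $\alpha=0$, this is the first assertion.

*Step 4: positivity.* Let $\alpha=1/2$. For $|\theta|\le\theta_*+1/\log n$ we have $T\ge1$, so (14)–(16) give

$$
|S_0-S|\le C_1\lambda n^{-1/2}/(1+z^2).
$$

For all other $\theta$ we have $z^2\le z_*^2-c/\log n$, and hence $S\ge H^ne^{cn/\log n}>|S_0-S|$. Therefore

$$
S_1(z)=S_0(z)+\frac{C_1\lambda n^{-1/2}}{1+z^2}
$$

is positive on $\mathbb R$. The added term changes the covariance by at most $C_1\sqrt\pi\,\lambda$.

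The function $S_1$ is even and rational, vanishes at infinity, and has a denominator of degree at most $2n+2$. Spectral factorization (see [2]) turns it into a stable single-input model (2) of dimension at most $n+1$. □

## 5. LOWER BOUNDS

We next show that every positive definite approximation must have a spectral error that is smaller by the same factor $\sqrt n$, in geometric mean, in the region $|z|>z_*$. Theorem 3.1 converts this into a lower bound.

**Theorem 5.1** (Lower bounds)**.** *For the covariance (6) and large $n$, every $\tilde k\in\mathcal X_n$ satisfies $\|\tilde k-k\|_\infty\ge cH^n$. If $\tilde k$ is also positive definite, in particular if $\tilde k\in\mathcal S_n$, then $\|\tilde k-k\|_\infty\ge cn^\gamma H^n$.*

*Proof.* Take $\alpha=0$ for the first assertion and $\alpha=1/2$ for the second. We may assume that $\tilde k$ is bounded. Put

$$
\varepsilon=\max\big(\|\tilde k-k\|_\infty,\ n^{-1/2}H^n\big).
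$$

It suffices to prove $\varepsilon\ge c\lambda$. All constants below are independent of $\tilde k$.

For $z\in\mathbb C_-$, (6) gives

$$
L(z):=-\frac1{2\sqrt{\pi n}}\int_0^\infty(\tilde k-k)(t)\,e^{-izt}\,\mathrm dt=\tilde h(z)-\Psi_0(z),
$$

where $\tilde h=\tilde h^\#$ is rational with at most $n$ poles. Put $r=1+1/n$ and $z_\theta=z(re^{i\theta})$. As a map to the sphere, $z$ is conformal near the unit circle. Hence the closed curve $\Lambda=\{z_\theta\}$ lies in $\operatorname{Im}z\le-2c_0/n$ for some fixed $c_0>0$. In particular,

$$
|L(z_\theta)|\lesssim\varepsilon\sqrt n.\tag{18}
$$

*Step 1: means on $\Lambda$.* If $u\ge0$ is harmonic in the half-plane $\operatorname{Im}z<-c_0/n$, then

$$
\int u(z_\theta)\,\mathrm d\theta\lesssim u(-i).\tag{19}
$$

Indeed, $z$ maps $r<|w|<1/\rho$ inside $\Lambda$. On this annulus, the circular mean of $u\circ z$ is a nonnegative affine function of $\log|w|$. Its value at radius $r$ is thus at most twice its value at radius $\rho^{-1/2}$, and Harnack's inequality gives (19).

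By Plancherel's theorem, $L$ has norm $O(\varepsilon)$ in the Hardy–Hilbert space of that half-plane. Apply (19) to the Poisson integral of the boundary values of $|L|^2$, which majorizes $|L|^2$. This gives

$$
\int|L(z_\theta)|^2\,\mathrm d\theta\lesssim\varepsilon^2.\tag{20}
$$

*Step 2: the effect of positivity.* Suppose that $\tilde k$ is positive definite, and put $\varepsilon'=\varepsilon/\sqrt n$. We show that

$$
\int_{|\theta|<\theta_*}\log^+\frac{|L(z_\theta)|}{\varepsilon'}\,\mathrm d\theta=O(1).\tag{21}
$$

By Bochner's theorem, $(\tilde k-k)(t)=\sqrt{n/\pi}\int e^{i\zeta t}\mathrm d\mu(\zeta)$ for a finite signed measure $\mu\ge-S\,\mathrm d\zeta$. Then $L(z)=(2\pi i)^{-1}\int(\zeta-z)^{-1}\mathrm d\mu$. The Fourier transform of $\mu$ is bounded by $\sqrt\pi\,\varepsilon'$. Fourier inversion therefore gives, for compactly supported Lipschitz $g$,

$$
|\mu(\mathbb R)|\lesssim\varepsilon',\qquad\Big|\int g\,\mathrm d\mu\Big|\lesssim\varepsilon'\big(\|g\|_2+\|g'\|_2\big).\tag{22}
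$$

For $0<d\le1$, let $g_d$ be the piecewise linear cutoff equal to $1$ for $|\zeta|\le z_*$ and to $0$ for $|\zeta|\ge z_*+d$. Write $L=L_1+L_2$ according to $\mu=g_d\mu+(1-g_d)\mu$. By (22),

$$
|L_1(z)|\lesssim\varepsilon'd^{-3}\qquad(|z|\ge z_*+2d).
$$

The negative part of $(1-g_d)\mu$ has mass at most $\int_{|\zeta|>z_*}S\lesssim H^n/n\le\varepsilon'$. By (22), the total variation of $(1-g_d)\mu$ is therefore $O(\varepsilon'/d)$.

We now use the classical proof of Kolmogorov's inequality. The Jordan decomposition writes $L_2$ as a difference of two holomorphic functions $\phi$, each with $\operatorname{Re}\phi\ge0$ in $\mathbb C_-$ and $|\phi(-i)|\lesssim\varepsilon'/d$. For each of them, $|\phi|^{1/2}\le\sqrt2\operatorname{Re}\phi^{1/2}$. So (19) yields

$$
\int|L_2(z_\theta)|^{1/2}\,\mathrm d\theta\lesssim(\varepsilon'/d)^{1/2}.
$$

For $0\le j\le\log_2\log n$, let

$$
I_j=\{\theta:\ 2^{-j-1}\theta_*<\theta_*-|\theta|\le2^{-j}\theta_*\}.
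$$

On $I_j$ we have $|z_\theta|\ge z_*+2d$ with $d=c2^{-j}$. The last two estimates give $\int_{I_j}|L/\varepsilon'|^{1/2}\mathrm d\theta\lesssim2^{2j}$. By Jensen's inequality,

$$
\int_{I_j}\log^+|L/\varepsilon'|\,\mathrm d\theta\lesssim(j+1)2^{-j}.
$$

These bounds are summable. The rest of the arc $|\theta|<\theta_*$ has length $O(1/\log n)$, and by (18) the integrand there is $O(\log n)$. This proves (21).

*Step 3: counting poles.* For both values of $\alpha$, (8), (20) and (21) show that

$$
\int\log^+\Big(\frac{n^{\alpha\chi(\theta)}}{\varepsilon}\,|\Psi-\tilde h|(z_\theta)\Big)\mathrm d\theta=O(1).
$$

The function $\max\{\log(|\Psi-\tilde h|/\varepsilon),-\alpha\chi\log n\}$ is even, bounded and piecewise continuous. It therefore has an even trigonometric polynomial majorant $v$ within distance $1$ in $L^1$. This $v$ satisfies (13), and

$$
|\Psi-\tilde h|\le\varepsilon e^v\quad\text{on }\Lambda.
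$$

Apply Lemma 3.2 with $r=1+1/n$, and take $h$ from Theorem 3.1 with $D=e^{\delta_v}$. By Lemma 3.1(3),

$$
|\Psi-h|\ge c_1\lambda e^v\quad\text{on }\Lambda.
$$

By (7) and (10), $\Psi-h$ has winding number $-(2n+1)$ as $\theta$ increases through $2\pi$.

Suppose that $\varepsilon<c_1\lambda$. Then $\tilde h-h=(\Psi-h)-(\Psi-\tilde h)$ has the same winding number. The region to the left of $\Lambda$ on the sphere is $\mathbb C_+\cup z(\{1\le|w|<r\})$. There $\tilde h-h$ is meromorphic with at most $2n$ poles, so its winding number is at least $-2n$ by the argument principle. This contradiction proves $\varepsilon\ge c_1\lambda$. □

## 6. NUMERICAL EVALUATION OF THE CONSTANTS

The series in Section 2 converge rapidly. They give the following rounded values, which are not used in the proofs.

| $H$ | $\kappa$ | $z_*$ | $\theta_*$ | $\gamma$ |
|---|---|---|---|---|
| 0.107654 | 0.91601 | 1.49293 | 1.4131 | 0.2249 |

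By Theorem 2.1, the smallest state dimension that achieves a uniform covariance error $s^2\varepsilon$ is

$$
\frac{\log(1/\varepsilon)+\gamma\log\log(1/\varepsilon)}{\log(1/H)}+O(1)\qquad(\varepsilon\to0).
$$

For unconstrained exponential sums the term containing $\gamma$ is absent. Asymptotically, each additional state gains $0.968$ decimal digits. The spectral density bounds recorded in [3] correspond to $0.301$ digits per state for the Taylor family and $0.151$ for the Padé family.

## 7. CONCLUSION AND DISCUSSION

We have shown that the optimal uniform error of an $n$-dimensional state-space approximation of the SE covariance has exact order $n^\gamma H^n$, for both the prior and the posterior. This determines the necessary state dimension to within a bounded number of states. Without positive definiteness the exact order is $H^n$.

The exponent has a direct interpretation. The number $2\gamma$ is the fraction of the unit circle that corresponds to frequencies at which the SE spectral density lies below $H^n$. Positivity forces the spectral error to be smaller by $n^{-1/2}$ on that fraction, while the geometric mean of the error envelope cannot fall below order $H^n$.

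We have not shown that the normalized errors converge to a limit. The constants in Theorem 2.2 depend on the observation times and on the noise.

## A. CONSTRUCTION OF THE CONTOUR

The following lemma is used in Section 3. After the substitution $x=z^2$, the arc $F$ is the extremal arc of [5]. We give a direct proof of the properties that we need.

**Lemma A.1.** *There are an analytic arc $F$ from $a_1=z(i\rho)$ to $a_2=z(-i\rho)$, a smooth arc $\Gamma\supset F$, and a smoothly bounded Jordan neighbourhood $U$ of $F$, all relatively compact in $\mathbb C_+$ and symmetric about the imaginary axis, with the following properties.*

1. *The inverse of $z$ near the unit circle extends to a holomorphic function $w$ on $\Pi\setminus F$, and $w_+w_-=q$ on $F$.*
2. *There is a conformal map $\xi=-\xi^\#$ of a neighbourhood of $\overline U$ with $\xi(F)=[-1,1]$ and $\xi(a_2)=1$. With $G_0$ as in (11), $e^{G_0/2}=e^{G/2}$ on $\overline U\setminus F$.*
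3. *We have $\Gamma\cap U=\xi^{-1}(\mathbb R)\cap U$, the arc $\Gamma$ crosses $\partial U$ transversally, and $\operatorname{Re}G>0$ on $\Gamma\setminus F$. The arc $\Gamma$ runs from $-\bar b$ through $a_1$ and $a_2$ to a point $b$ with $\operatorname{Re}b>0$ and $\operatorname{Re}b^2>2z_*^2$.*

*Proof.* Put $u=\operatorname{Re}G$. This function is harmonic near $\overline{\mathcal A}\setminus\{1,q\}$, and $u(\bar w)=u(w)=-u(w^*)$. We locate its zeros on the boundary of the lower half of $\mathcal A$.

- On the outer semicircle, $u=x+\log H$ vanishes only at $e^{-i\theta_*}$.
- On $(H,1)$, $x$ is negative, has no critical point, and tends to $-\infty$ at $1$, so $\dot x<0$. Also $p>1$, because $\dot p=2/x<0$ and $p(1)=1$. Hence $\dot G<0$, and $u$ decreases from $-\log H$ to $-\infty$ with exactly one zero.
- Near $1$, $G=-4\kappa^2(w-1)^{-2}(1+O(w-1))$. So $u$ has exactly one zero on a small circular arc cutting off the corner at $1$.

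Remove this corner and its image under $w\mapsto w^*$. We obtain a Jordan domain, invariant under the involution, with exactly six zeros of $u$ on its boundary.

The zero set of $u$ in the closed domain is a finite graph. By the maximum principle it has no cycles and no interior leaves. By Lemma 3.1(2), $-i\rho$ is a vertex of degree six. Only six leaves are available, so the graph consists of six otherwise disjoint arcs from $-i\rho$ to the boundary zeros. These arcs contain no other interior critical point. The sign of $u$ alternates in the six sectors between them.

The arc ending on $(H,1)$ and its image under the involution leave $-i\rho$ in opposite directions. Together with their complex conjugates, they form an analytic Jordan curve $\mathcal C$ around the origin. The involution exchanges the two components of $\mathcal A\setminus\mathcal C$. Hence $F=z(\mathcal C)$ is an arc, and $z$ maps the outer component conformally onto $\mathbb C_+\setminus F$. This proves part 1.

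Traverse $\mathcal C$ counterclockwise from $-i\rho$, starting with $G=0$. Then $G$ is imaginary, and its derivative vanishes only at $\pm i\rho$, to order two. Since $p(\pm i\rho)=0$, $G$ changes by $-2\pi i$ on each half of $\mathcal C$. The function

$$
G_0(e^{i\phi})=i(\sin2\phi-2\phi)
$$

has the same properties on the unit circle, with critical points $\pm1$.

The equation $G_0(J)=G(w)$ therefore defines an orientation-preserving homeomorphism $J$ from $\mathcal C$ onto the unit circle, with $J(-i\rho)=1$. It is an analytic diffeomorphism; at the critical points this follows by taking real cube roots. It thus extends conformally to a neighbourhood of $\mathcal C$ and maps the outer side to $|J|>1$. By construction,

$$
J(w^*)=1/J(w),\qquad J(\bar w)=-\overline{J(w)}.
$$

So $\xi=(J+J^{-1})/2$ is a conformal function of $z$ near $F$, which proves part 2.

The outer side of $\mathcal C$ at $-i\rho$ consists of three sectors. By the order of the boundary zeros, the middle one, $\mathcal V$, borders the part of the unit circle between the removed corner and $e^{-i\theta_*}$. Thus $u>0$ in $\mathcal V$ and $u<0$ in the other two.

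Since $G_0>0$ for $\xi>1$, the continuation of $F$ along real $\xi>1$ enters $z(\mathcal V)$. If the removed corner is small enough, $z(\mathcal V)$ contains a point $b$ with $\operatorname{Re}b>0$ and $\operatorname{Re}b^2>2z_*^2$. Extend the continuation to $b$ by a simple smooth arc in $z(\mathcal V)$, and add its mirror image to obtain $\Gamma$. Finally, let $U$ be the preimage under $\xi$ of the interior of a sufficiently thin ellipse with foci $\pm1$. This proves part 3. □

## B. REFERENCES

[1] C. E. Rasmussen and C. K. I. Williams, *Gaussian Processes for Machine Learning*, MIT Press, 2006.

[2] J. Hartikainen and S. Särkkä, "Kalman filtering and smoothing solutions to temporal Gaussian process regression models," in *Proc. IEEE MLSP*, 2010.

[3] S. Särkkä and R. Piché, "On convergence and accuracy of state-space approximations of squared exponential covariance functions," in *Proc. IEEE MLSP*, 2014.

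[4] J. Loper, D. Blei, J. P. Cunningham, and L. Paninski, "Linear-time inference for Gaussian processes on one dimension," 2020, arXiv:2003.05554.

[5] A. A. Gonchar and E. A. Rakhmanov, "Equilibrium distributions and degree of rational approximation of analytic functions," *Math. USSR-Sb.*, vol. 62, no. 2, pp. 305–348, 1989.

[6] A. I. Aptekarev, "Sharp constants for rational approximations of analytic functions," *Sb. Math.*, vol. 193, no. 1, pp. 1–72, 2002.

[7] T. Schmelzer, "The '1/9'-problem for the $\varphi$-functions," 2026, arXiv:2609.14489.

[8] S. Jiang, "A fast Gauss transform in one dimension using sum-of-exponentials approximations," 2019, arXiv:1909.09825.

[9] S. Jiang and L. Greengard, "Approximating the Gaussian as a sum of exponentials and its applications to the fast Gauss transform," *Commun. Comput. Phys.*, vol. 31, no. 1, pp. 1–26, 2022.

[10] A. Kuznetsov and A. Mohammadioroojeh, "Approximating functions on $\mathbb R^+$ by exponential sums," 2025, arXiv:2508.19095.

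[11] G. Plonka, Y. Riebe, and A. Cuyt, "Approximation by short exponential sums with geometric error decay based on Gauss quadrature," 2026, arXiv:2606.03855.

[12] A. P. Magnus and J. Meinguet, "The elliptic functions and integrals of the '1/9' problem," *Numer. Algorithms*, vol. 24, pp. 117–139, 2000.

[13] P. Deift, T. Kriecherbauer, K. T.-R. McLaughlin, S. Venakides, and X. Zhou, "Strong asymptotics of orthogonal polynomials with respect to exponential weights," *Comm. Pure Appl. Math.*, vol. 52, no. 12, pp. 1491–1552, 1999.

[14] L. N. Trefethen, "Rational Chebyshev approximation on the unit disk," *Numer. Math.*, vol. 37, pp. 297–320, 1981.

[15] H. L. Montgomery, *Ten Lectures on the Interface Between Analytic Number Theory and Harmonic Analysis*, American Mathematical Society, 1994.
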